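# A probability-one homotopy for constrained clustering without the bounded multiplier assumption

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained clustering; Homotopy algorithm; Second order optimality

**Abstract.** A homotopy method for constrained clustering moves gradually from a K-Means solution toward a clustering that respects must-link and cannot-link constraints. The convergence theorem of Easterling, Watson, and Ramakrishnan assumes that a Lagrange multiplier stays bounded along the zero curve. A ten point example shows that this assumption can fail for almost every start near a K-Means solution. A different $C^2$ homotopy map is constructed for the same optimization problem. It has the same number of unknowns and uses gradients at the current point only. Suppose that the constant bounding the prototypes avoids finitely many values and that a step parameter is small enough. Then from every feasible start, with probability one, a single zero curve of finite arc length converges to a Karush–Kuhn–Tucker point that satisfies the weak second order necessary condition. The proof extends, without any cone condition, to analytic or $C^3$ semialgebraic inequality constrained programs with a compact feasible set and independent active constraint gradients. The map oscillates increasingly fast along the curve, and no claim of numerical efficiency is made.

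## 1. Introduction

Many learning problems ask for a model that serves two objectives at once. Constrained clustering [2] is a standard instance: clusters should be compact, while prescribed pairs of points should lie in the same cluster (must-link) or in different clusters (cannot-link).

Easterling, Watson, and Ramakrishnan [1] treated this problem with probability-one homotopy methods [3]. They measure constraint violation by a smooth penalty, which is minimized over bounded and mutually separated cluster prototypes. Their main result [1, Theorem 5] says that the zero curve of their map accumulates at a Karush–Kuhn–Tucker (KKT) point, provided that the multiplier $\nu$ of the separation constraint is bounded along the curve. A further rank condition gives finite arc length. Both hypotheses concern the unknown curve, so neither can be checked in advance.

The general theory does not supply the missing bound, because the separation constraint is not convex. The results of Watson [4] for nonconvex programs carry additional hypotheses. Feng, Lin, and Yu [5] assume a normal cone condition on the feasible set, and variants of it are used in [6,7]. The recent theorem of Ogunleye et al. [8] requires that no outward normal ray from the boundary pass through the starting point. With two clusters even this fails, for every strictly feasible start. Indeed, exchange the two starting prototypes and move them symmetrically together until the separation constraint is active. The outward normal ray from that point passes through the start. Other methods give up the single curve, either jumping between branches [9] or solving a sequence of homotopy problems that depend on the computed iterates [10].

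This paper keeps one fixed map and one zero curve. Its contributions are the following.

(1) A new homotopy map is given for the problem of [1]. For all but finitely many values of the bounding constant and every sufficiently small step parameter, its zero curve almost surely has finite arc length and converges to a KKT point. This holds for any number of clusters, in any dimension, and from every feasible start. Nothing is assumed about the curve.

(2) Under the same conditions the limit almost surely satisfies the weak second order necessary condition. A bound on the residuals along the curve is also obtained.

(3) The result extends to analytic or $C^3$ semialgebraic inequality constrained programs with a compact feasible set and linearly independent active gradients, whatever the shape of that set.

(4) For the map of [1], the hypothesis on $\nu$ is shown to be indispensable, and the rank condition is shown to be unnecessary.

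The device is to pass an ordinary homotopy map through a sine, so that every point of a lattice acts as a starting point, and then to hand the curve on to finer and finer random lattices. This forces the curve to follow a descent iteration, although the map contains no record of earlier iterates. Related ideas are the refining meshes of Eaves [11], the encoding of paths in fixed point problems [12], and reversible computation by retaining history [13]. The descent field is that of Yamashita [14]. Its analysis adapts known arguments for shadowing [15], finite length [16], and avoidance of saddle points [17]. What is new is the realization of such a descent as the zero curve of an explicit map.

Section 2 collects the background. Section 3 constructs the map and proves convergence. Section 4 gives the counterexample, and Section 5 discusses the limits of the result.

## 2. Mathematical background

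Superscripts index vectors and subscripts index their components. Gradients are columns, and $s_+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$. For vectors and matrices, $|\cdot|$ is the maximum norm and its induced matrix norm, and a *cube* is a ball in that norm.

### 2.1. Penalty function and constraints

Let $\hat Y\subset\mathbb R^d$ be a finite data set, and let $X=(x^1,\dots,x^k)\in\mathbb R^{kd}$, $k\ge2$, list the prototypes. Put
$$\Delta_{ij}(y)=\left(\|x^i-y\|^2-\|x^j-y\|^2\right)_+^4 .$$
A must-link pair and a cannot-link pair $(y,y')$ are penalized by
$$\prod_{i}\sum_{j\ne i}\big(\Delta_{ij}(y)+\Delta_{ij}(y')\big)\qquad\text{and}\qquad\sum_i\prod_{j\ne i}\Delta_{ji}(y)\Delta_{ji}(y'),$$
respectively. The penalty $F(X)$ is a sum of such terms with positive weights. It is $C^3$ and semialgebraic. For positive constants $B,\epsilon_g,\kappa$ let
$$\Psi(X)=B-\|X\|^2,\qquad Z(X)=\frac1\kappa\ln\sum_{i<j}\exp\big(\kappa(\epsilon_g-\|x^i-x^j\|^2)\big).$$
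The problem studied in [1] is
$$\min_X F(X)\quad\text{subject to}\quad-\Psi(X)\le0,\quad Z(X)\le0. \tag{1}$$
Its feasible set $\Omega$ is compact and is assumed nonempty. Its Lagrangian is $\tilde L=F-\mu\Psi+\nu Z$. A KKT point $(X,\mu,\nu)$ is called a *second order KKT point* if $\xi^T\nabla_X^2\tilde L\,\xi\ge0$ for every $\xi$ orthogonal to the gradients of the active constraints.

Call $B$ *regular* if the active constraint gradients are linearly independent at each point of $\Omega$. Lemma 1 will show that only finitely many $B$ are not regular.

The K-Means objective is approximated by
$$\hat K(X)=\sum_{y\in\hat Y}k\Big(\sum_j\|y-x^j\|^{-2}\Big)^{-1}.$$
After clearing denominators, this is a rational function with no pole where the prototypes are distinct.

### 2.2. The earlier homotopy map

Let $\hat\Phi(s,s')=s^3+s'^3-|s-s'|^3$. Let $T(\lambda)=\tanh(60\lambda/(1-\lambda))$, which is the form that [1, Section 2.4] prescribes for the convergence theory. For $a=(k^0,h_0,h_1)$ the map of [1] is
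$$\tilde\rho_a(\lambda,X,\mu,\nu)=\begin{pmatrix}(1-T)(X-k^0)+T\big((1-\lambda)\nabla\hat K+\lambda\nabla_X\tilde L\big)\\ \hat\Phi(\mu,\Psi(X))-(1-\lambda)h_0\\ \hat\Phi(\nu,-Z(X))-(1-\lambda)h_1\end{pmatrix}.$$
At its zeros with $\lambda<1$, the numbers $\mu,\nu,\Psi,-Z$ are all positive.

**Theorem 1** ([1, Lemma 2 and Theorem 5]). *For almost every $a$ with $k^0$ strictly feasible and $h_0,h_1>0$, a zero curve $\tilde\gamma$ of $\tilde\rho_a$ starts at $\lambda=0$, $X=k^0$, and $D\tilde\rho_a$ has full rank on it. Suppose that $\nu$ is bounded on $\tilde\gamma$. Then $\tilde\gamma$ is bounded and accumulates, at $\lambda=1$, at a KKT point of (1). If $D\tilde\rho_a$ has rank $kd+2$ at that point, then $\tilde\gamma$ has finite arc length.*

The rank condition excludes the outcome that is most desirable.

**Observation 1.** If $B$ is regular, the rank condition fails at every end point $\bar X$ with $F(\bar X)=0$.

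Indeed, $F$ expands into a sum of fourth powers of locally Lipschitz functions, so $F(X)=O(\|X-\bar X\|^4)$. The gradient and Hessian of $F$ therefore vanish at $\bar X$, and so do both multipliers. Also $\partial_{s'}\hat\Phi(0,s')=0$ for $s'\ge0$. Hence $D_X\tilde\rho_a=0$ there, and the rank is at most three.

### 2.3. Slack variables

Suppose that $B$ is regular. Put $p=kd+2$, $w=(X,u_1,u_2)\in\mathbb R^p$, and
$$c(w)=\big(u_1^2-\Psi(X),\ u_2^2+Z(X)\big)^T,\qquad M=c^{-1}(0),\qquad J=Dc .$$
The set $M$ is compact and projects onto $\Omega$. On $M$ the matrix $J$ has rank two, since a vanishing combination of its rows can involve only rows with $u_i=0$, and these belong to active constraints.

Let $U$ be the union of the open cubes of radius $2\delta$ centered on $M$. Fix $\delta>0$ so small that, on the closure of $U$, the rank of $J$ is two and the prototypes are distinct. Regard functions of $X$ as functions of $w$. Define $J^+=J^T(JJ^T)^{-1}$, $P=I-J^+J$, and
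$$V^\theta=P\,\nabla\big((1-\theta)\hat K+\theta F\big)+J^+c\quad(0\le\theta\le1),\qquad V=V^1 .$$
These fields are $C^2$ and satisfy
$$JV^\theta=c. \tag{2}$$
The multiplier estimate $(\mu(w),\nu(w))^T=-(J^+)^T\nabla F$ is $C^2$ and bounded on $U$. The equation $V=0$ is equivalent to $c=0$ together with $\nabla F+J^T(\mu,\nu)^T=0$. These are the KKT conditions for (1), apart from the signs of the multipliers.

**Observation 2.** If $V(w)=0$ and $DV(w)$ has no negative eigenvalue, then $(X,\mu(w),\nu(w))$ is a second order KKT point of (1).

To see this, let $\mathcal H=\operatorname{diag}(\nabla_X^2\tilde L,2\mu,2\nu)$. Differentiating $V=\nabla F+J^T(\mu,\nu)^T+J^+c$ shows that, for $\xi\in\ker J$, the vector $DV\xi-\mathcal H\xi$ lies in the range of $J^T$. Differentiating (2) gives $J\,DV=J$. Thus $DV$ restricts on $\ker J$ to the symmetric operator $P\mathcal H$, so $\mathcal H$ is positive semidefinite on $\ker J$.

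If $u_i\ne0$, the corresponding multiplier is zero. If $u_i=0$, the $u_i$ axis lies in $\ker J$, so the multiplier is nonnegative. Finally, a direction in $\mathbb R^{kd}$ orthogonal to the active gradients extends to a vector of $\ker J$ by varying only the inactive slacks. Their diagonal entries in $\mathcal H$ vanish, which gives the second order condition.

### 2.4. Homotopy theory and related tools

Four known results are used. *Definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [18]. It contains the semialgebraic sets, the exponential function, and analytic functions restricted to compact boxes, and it is closed under first order definitions. In particular, a definable subset of $\mathbb R$ of measure zero is finite.

**Theorem 2** (Parametrized Sard theorem [3]). *Let $H(a,x)$ be a $C^2$ map from an open subset of $\mathbb R^m\times\mathbb R^{p+1}$ to $\mathbb R^p$ whose Jacobian has rank $p$ at every zero. Then, for almost all $a$, $D_xH$ has rank $p$ at every zero of $H(a,\cdot)$.*

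**Theorem 3** (Uniform finiteness [18]). *The sets in a definable family have a uniformly bounded number of connected components.*

**Theorem 4** (Łojasiewicz inequality; [19, Theorem 3.1] and compactness). *Let $f$ be a subanalytic $C^1$ function on a compact subanalytic $C^2$ manifold, and let $E^*\in\mathbb R$. There are $\vartheta\in[1/2,1)$ and $C$ such that $|f-E^*|^\vartheta\le C\|\operatorname{grad}f\|$ wherever $|f-E^*|$ is sufficiently small.*

**Theorem 5** (Center stable manifold [20, Theorem III.7]). *Suppose that the derivative of a $C^1$ local diffeomorphism of $\mathbb R^p$ at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood $\mathcal B$ such that the points whose forward orbits remain in $\mathcal B$ lie in a $C^1$ embedded disk, through the fixed point, of dimension less than $p$.*

**Observation 3.** For a definable family of $C^1$ maps from open subsets of $\mathbb R^{p+1}$ to $\mathbb R^p$, there is an $N_0$ with the following property. On any arc of zeros along which the Jacobian has rank $p$, the total variation of each coordinate is at most $N_0$ times the length of its range.

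For this, apply Theorem 3 to the set of regular zeros at which the tangent has a nonzero component in the given coordinate. That coordinate is strictly monotone on each connected component of this set.

Since $\tilde\rho_a$ is definable, Observation 3 already removes the rank condition from Theorem 1: if $\nu$ is bounded, then $\tilde\gamma$ has finite length and a single limit. Similar reasoning is used for central paths in [21]. The real obstacle is the hypothesis on $\nu$.

## 3. Clustering application

### 3.1. Constraint qualification

**Lemma 1.** *All but finitely many $B$ are regular. In particular, $B$ is regular if*
$$k^2B\exp\big(\kappa(\epsilon_g-B/k^3)\big)<2\epsilon_g. \tag{3}$$

**Proof.** On $Z=0$ the numbers $q_{ij}=\exp(\kappa(\epsilon_g-\|x^i-x^j\|^2))$, $i<j$, sum to one. Hence $\|x^i-x^j\|^2\ge\epsilon_g$ for $i\ne j$, and
$$\nabla_{x^i}Z=-2\sum_{j\ne i}q_{ij}(x^i-x^j),\qquad X^T\nabla Z\le-2\epsilon_g .$$
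Neither constraint gradient vanishes when its constraint is active. So $B$ fails to be regular only if it is a critical value of $\|X\|^2$ on the manifold $Z=0$. These values form a definable set of measure zero, which is finite.

At such a critical point $\nabla Z=-2\alpha X$ with $\alpha\ge\epsilon_g/B$, that is,
$$\alpha x^i=\sum_{j\ne i}q_{ij}(x^i-x^j).$$
Summing over $i$ gives $\sum_i x^i=0$. Let $r=\max_i\|x^i\|\ge\sqrt{B/k}$, and project the prototypes onto the direction of a longest one. The projections lie in $[-r,r]$, the largest is $r$, and the smallest is negative. Some two consecutive projections therefore differ by at least $r/k$, the larger being positive. Summing the projected equations over the indices above this gap gives
$$\alpha r\le\frac{k^2}{4}\,2r\exp\big(\kappa(\epsilon_g-B/k^3)\big),$$
which is incompatible with (3). •

From now on $B$ is regular.

### 3.2. The homotopy map

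Take any $k^0\in\Omega$, for instance a feasible K-Means solution, and put
$$w^0=\big(k^0,\sqrt{\Psi(k^0)},\sqrt{-Z(k^0)}\big)\in M .$$
A *schedule* is a sequence $\theta_0,\theta_1,\dots$ in $[0,1]$ with $\theta_j=1$ for all $j$ from some index $j_0$ on. It sets the pace at which $\hat K$ gives way to $F$, and $j_0=0$ is allowed. For a step parameter $\eta\in(0,1)$ write
$$V_j=V^{\theta_j},\qquad R_j(w)=w+\eta V_j(w).$$

For small $\eta$, the zeros of the ordinary homotopy map $w+sV_0(w)-w^0$ form a well behaved arc for $0\le s\le\eta$. To go further, the center $w^0$ should be moved to the point just reached, which a fixed map does not know. The remedy is to offer a whole lattice of centers.

Let $a=(a^1,a^2,\dots)$ have independent entries, uniformly distributed in $(0,1)^p$. "Almost all $a$" refers to this product measure. For $j\ge1$ put
$$\ell_j=\frac{\eta^2}{8^j\,j!},\qquad S_j(w)=\sin\big(\pi(w/\ell_j-a^j)\big),$$
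with the sine taken componentwise. The zeros of $S_j$ form the lattice $\Lambda_j=\ell_j(a^j+\mathbb Z^p)$. Also put $S_0(w)=w-w^0$ and $\Lambda_0=\{w^0\}$.

Let $\chi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $t=j+s$ with $0\le s\le1$, and $w\in U$, define
$$H_a(t,w)=\big(1-\chi(2s-1)\big)\,S_j\big(w+\eta\chi(2s)V_j(w)\big)+\chi(2s-1)\,S_{j+1}(w). \tag{4}$$
Since $\chi$ is $C^2$, so is $H_a$ on $[0,\infty)\times U$. The first half of the stage $[j,j+1]$ takes a descent step, and the second half changes the lattice.

Finally, put $\tau=1-\lambda(1+\|V(w)\|^2)$ and define, on $[0,1]\times U$,
$$\rho_a(\lambda,w)=\begin{cases}e^{-t^2}H_a(t,w),\quad t=1/\tau-1,&\tau>0,\\[2pt] -\tau^3V(w),&\tau\le0.\end{cases} \tag{5}$$
On stage $j$ the derivatives of $H_a$ up to order two are $O(\ell_{j+1}^{-2})=e^{O(j\log j)}$. Both branches of (5) therefore tend to zero, together with their first and second derivatives, as $\tau\to0$. Thus $\rho_a$ is $C^2$, and
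$$\rho_a(0,w)=w-w^0,\qquad\rho_a(1,w)=\|V(w)\|^6\,V(w).$$
One evaluation of $\rho_a$ uses the problem functions and their gradients at the single point $X$.

The substitution
$$\lambda=\frac{t}{(1+t)(1+\|V(w)\|^2)} \tag{6}$$
is a $C^2$ diffeomorphism from $[0,\infty)\times U$ onto the region $\tau>0$. It takes regular zeros of $H_a$ to regular zeros of $\rho_a$. The hypersurface $\tau=0$ consists of degenerate zeros, but the curve constructed below does not meet it for $\lambda<1$.

### 3.3. Convergence proof

The letter $C$ denotes constants determined by $p$ and by bounds, over $U$, on $J^+$ and on $F,\hat K,c$ and their derivatives. The phrase "$\eta$ is small" means $\eta\le\eta_0$, where $\eta_0$ depends only on the problem. Neither $C$ nor $\eta_0$ depends on $k^0$, the schedule, or $a$. In particular, it is assumed that
$$\eta\,|DV^\theta|\le\tfrac14\quad\text{on }U,\qquad 0\le\theta\le1. \tag{7}$$

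**Lemma 2.** *Let $\eta$ be small. For almost all $a$, $H_a$ has a zero curve from $(0,w^0)$ along which $DH_a$ has rank $p$. It consists of compact arcs $\Gamma_j\subset[j,j+1]\times U$, $j\ge0$, joining $(j,w^j)$ to $(j+1,w^{j+1})$, with the following properties.*

(1) *$w^j\in\Lambda_j$, $\|c(w^j)\|\le C\eta$, and the cube of radius $\delta$ about $w^j$ lies in $U$.*

(2) *Over $[j,j+\frac12]$ the arc is a graph in $t$, and its length in $w$ is at most $C\eta\|V_j(w^j)\|$. This part ends at a point $v^j$ with $R_j(v^j)=w^j$, which depends on $a$ only through $a^1,\dots,a^j$.*

(3) *On the rest of $\Gamma_j$, $|w-v^j|\le2\ell_{j+1}$.*

**Proof.** Argue by induction on $j$. Suppose that $w^j\in\Lambda_j\cap U$ and $\|c(w^j)\|\le C_1\eta$, where $C_1$ is fixed at the end of the proof. This holds for $j=0$. For small $\eta$, compactness places $w^j$ within $\delta$ of $M$, which gives (1). All points used below are within $C\eta$ of $w^j$, so they lie in the cube of (1).

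*First half of the stage.* For $0\le\eta'\le\eta$, the map $w\mapsto w^j-\eta'V_j(w)$ is a contraction of the closed cube of radius $\eta\sup|V_j|$ about $w^j$. Its fixed point $w(\eta')$ is $C^2$ in $\eta'$. Taking $\eta'=\eta\chi(2s)$ gives zeros of $H_a$, at which
$$D_wH_a=DS_j(w^j)\,(I+\eta'DV_j)$$
is invertible. By (7),
$$|V_j(w(\eta'))|\le\tfrac43|V_j(w^j)|,\qquad|w'(\eta')|\le\tfrac43|V_j(w(\eta'))| .$$
This proves (2), with $v^j=w(\eta)$.

*Second half: regularity.* Write $\ell=\ell_{j+1}$ and $\sigma=\chi(2s-1)$. Let $Q'$ be the open cube of radius $3\ell$ about $v^j$, and put $e(w)=R_j(w)-w^j$. By (7),
$$|e(w)-(w-v^j)|\le\tfrac14|w-v^j|. \tag{8}$$
For $j\ge1$ it follows that $|e(w)|<15\ell/4<\ell_j/2$ on $Q'$, and the $i$th component of $S_j(R_j(w))$ is $\pm\sin(\pi e_i/\ell_j)$. For $j=0$ that component is $e_i$. In both cases it vanishes only if $e_i=0$, and $A=D(S_j\circ R_j)$ is invertible on $Q'$.

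For $j+\frac12<t<j+1$ one has $0<\sigma<1$. Let $N$ be the diagonal matrix with entries $\cos(\pi(w_i/\ell-a_i^{j+1}))$. Then
$$D_{a^{j+1}}H_a=-\pi\sigma N,\qquad D_wH_a=(1-\sigma)A+(\pi\sigma/\ell)N .$$
A row vector that annihilates both matrices annihilates $A$, so it is zero. By Theorem 2, for almost all $a^{j+1}$ every zero in $(j+\frac12,j+1)\times Q'$ is regular.

At $t=j+\frac12$ the only zero in $Q'$ is $v^j$, by (8). At $t=j+1$ the zeros are points of $\Lambda_{j+1}$. At all of these $D_wH_a$ is invertible. The zero set in $[j+\frac12,j+1]\times Q'$ is therefore a one dimensional manifold, whose boundary consists of its points at the two extreme values of $t$.

*Second half: confinement.* Choose a closed box $Q$ containing $v^j$ whose faces lie in coordinate hyperplanes of the lattice $\Lambda_{j+1}$, each at a distance between $\ell$ and $2\ell$ from $v^j$. On a face perpendicular to the $i$th axis, the $i$th component of $S_{j+1}$ vanishes, whereas (8) gives $|e_i|\ge\ell/2$. So $H_a$ has no zero on $\partial Q$ for $j+\frac12\le t<j+1$.

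The component that starts at $(j+\frac12,v^j)$ thus stays in $Q$. Being closed, it is a compact arc. Its other end cannot have $t=j+\frac12$, so that end is a point $(j+1,w^{j+1})$ with $w^{j+1}\in\Lambda_{j+1}\cap Q$. This proves (3). The pieces join smoothly, since $D_wH_a$ is invertible at the junctions.

*Feasibility.* By (2) and Taylor's theorem, $\|c(w^j)-(1+\eta)c(v^j)\|\le C\eta^2$. Also $|w^{j+1}-v^j|\le2\eta^2$. Hence
$$(1+\eta)\|c(w^{j+1})\|\le\|c(w^j)\|+C_1\eta^2,$$
with $C_1$ depending only on bounds over $U$. It follows that $\|c(w^{j+1})\|\le C_1\eta$, which closes the induction.

A compact regular arc persists under small changes of the parameters. The admissible $(a^1,\dots,a^j)$ therefore form an open set on which $w^j$ is continuous. By Fubini's theorem this set has full measure for each $j$. •

The errors made in changing lattices decrease so quickly that the points $w^j$ stay close to an exact orbit.

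**Lemma 3.** *In the setting of Lemma 2, there are points $z^j$ with $z^j=R_j(z^{j+1})$ and $|z^j-w^j|\le4\ell_{j+1}$ for all $j\ge0$.*

**Proof.** On cubes in $U$, each $R_j$ has Lipschitz constant $5/4$. Lemma 2 therefore gives $|R_j(w^{j+1})-w^j|\le3\ell_{j+1}$. Define $z^{i,i}=w^i$ and $z^{j,i}=R_j(z^{j+1,i})$ for $j<i$. Downward induction on $j$ shows that these points are defined and that
$$|z^{j,i}-w^j|\le\tfrac54\cdot4\ell_{j+2}+3\ell_{j+1}\le4\ell_{j+1}.$$
Moreover $|z^{j,i+1}-z^{j,i}|\le3(5/4)^{i-j}\ell_{i+1}$, which is summable in $i$. Take $z^j=\lim_iz^{j,i}$. •

**Lemma 4.** *In the same setting, $\sum_j\|V(w^j)\|<\infty$, and $w^j$ and $z^j$ converge to a common limit $\bar w\in M$ with $V(\bar w)=0$. Furthermore,*
$$\sum_{j>j_0}\|V(w^j)\|^2\le C/\eta, \tag{9}$$
*and if $j_0=0$, then*
$$F(\bar w)\le F(k^0)-\tfrac\eta2\|V(w^0)\|^2+C\eta^2. \tag{10}$$

**Proof.** Put
$$\beta=1+\sup_U\|(J^+)^T\nabla F\|,\qquad E=F+\beta\|c\|,\qquad G=\big(\|P\nabla F\|^2+\|c\|\big)^{1/2}.$$
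Write $E_j=E(z^j)$ and $G_j=G(z^j)$. On $U$,
$$\|V\|\le CG,\qquad\nabla F^TV\ge\|P\nabla F\|^2-(\beta-1)\|c\| .$$
Let $j\ge j_0$, so that $z^j=z^{j+1}+\eta V(z^{j+1})$. Taylor expansion at $z^{j+1}$, together with (2), gives
$$F(z^j)=F+\eta\nabla F^TV+O(\eta^2\|V\|^2),\qquad c(z^j)=(1+\eta)c+O(\eta^2\|V\|^2),$$
with the right sides evaluated at $z^{j+1}$. Since $P\nabla F$ is also Lipschitz, it follows for small $\eta$ that
$$E_j-E_{j+1}\ge\tfrac\eta2G_{j+1}^2,\qquad G_j\le CG_{j+1}. \tag{11}$$
Hence $E_j$ decreases to some $E^*$, and $\sum_{j>j_0}G_j^2\le C/\eta$. In particular $G_j\to0$. Lemma 3 gives
$$\|V(w^j)\|\le C(G_j+\ell_{j+1}), \tag{12}$$
and (9) follows.

In this paragraph $C'$ denotes constants that may depend on $E^*$ and $\eta$, but not on $j$. Let $\zeta^j$ be a point of $M$ nearest to $z^j$. Since $J$ has full rank on the compact set $M$, one has $\|z^j-\zeta^j\|\le C'\|c(z^j)\|$. Thus $F(\zeta^j)\to E^*$. Apply Theorem 4 to $F$ on $M$, whose gradient is $P\nabla F$. For large $j$, using $\vartheta\ge1/2$,
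$$(E_j-E^*)^\vartheta\le|F(\zeta^j)-E^*|^\vartheta+C'\|c(z^j)\|^\vartheta\le C'G_j\le C'G_{j+1}.$$
If $E_j>E^*$, concavity and (11) yield
$$(E_j-E^*)^{1-\vartheta}-(E_{j+1}-E^*)^{1-\vartheta}\ge(1-\vartheta)\frac{E_j-E_{j+1}}{(E_j-E^*)^\vartheta}\ge\frac{G_{j+1}}{C'} .$$
If $E_j=E^*$, then $G_{j+1}=0$. Summation gives $\sum G_j<\infty$.

By (12), $\sum\|V(w^j)\|<\infty$. Also $\sum\|z^{j+1}-z^j\|<\infty$, so both sequences converge to a point $\bar w$ with $G(\bar w)=0$. Thus $\bar w\in M$ and $V(\bar w)=0$.

Finally, let $j_0=0$. Then $F(\bar w)=E^*\le E_0-\frac\eta2G_1^2$. Here $E_0\le F(k^0)+C\ell_1$ and $G_1^2\ge\|V(w^0)\|^2-C\eta$, which gives (10). •

The random shifts have so far served only to make the curve regular. They also keep it from ending at an unstable zero of $V$.

**Lemma 5.** *For small $\eta$ and almost all $a$, $DV(\bar w)$ has no negative eigenvalue.*

**Proof.** Let $R(w)=w+\eta V(w)$, and consider a zero of $V$ at which $DV$ has a negative eigenvalue. By (7), $R$ is invertible near this point, and the derivative of $R^{-1}$ has an eigenvalue greater than one. Apply Theorem 5 to $R^{-1}$. After shrinking the open neighborhood $\mathcal B$, the points whose forward orbits remain in $\mathcal B$ lie in the graph $W$ of a Lipschitz function over a hyperplane. Countably many such neighborhoods cover all these zeros, and they can be chosen independently of $a$.

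Fix one pair $(\mathcal B,W)$. If $\bar w\in\mathcal B$, then for all large $j$ the points $z^j$ lie in $\mathcal B$ and satisfy $z^{j+1}=R^{-1}(z^j)$. Hence $z^j\in W$. By Lemma 3, the event
$$\mathcal E_j=\{w^j\text{ is within }4\ell_{j+1}\text{ of }W\text{ in the maximum norm}\}$$
occurs for all large $j$.

Condition on $a^1,\dots,a^{j-1}$, which determine $v^{j-1}$. By Lemma 2, $w^j$ is a point of $\Lambda_j$ in the cube of radius $2\ell_j$ about $v^{j-1}$. The part of this cube within $4\ell_{j+1}$ of $W$ has volume at most $C_W\ell_j^{p-1}\ell_{j+1}$. Since $a^j$ is uniform, the expected number of points of $\Lambda_j$ in a fixed set is its volume divided by $\ell_j^p$. Therefore
$$\Pr(\mathcal E_j)\le C_W\frac{\ell_{j+1}}{\ell_j}=\frac{C_W}{8(j+1)}\longrightarrow0 .$$
So the probability that $\mathcal E_j$ occurs for all large $j$ is zero. A union over the countably many pairs finishes the proof. •

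These lemmas lead to the main result.

**Theorem 6.** *Let $B$ be regular, which excludes only finitely many values and is guaranteed by (3). There is an $\eta_0>0$, depending only on the problem, with the following property. For every $k^0\in\Omega$, every schedule, every $\eta\in(0,\eta_0]$, and almost all $a$, the map $\rho_a$ in (5) has a zero curve $\gamma\subset[0,1)\times U$ starting at $(0,w^0)$ such that:*

(1) *The $(kd+2)\times(kd+3)$ matrix $D\rho_a$ has full rank on $\gamma$, so $\gamma$ has no bifurcations or self-intersections.*

(2) *The curve $\gamma$ has finite arc length and converges to a single point $(1,\bar X,\bar u)$.*

(3) *The multipliers $\mu(w),\nu(w)$ are bounded on $\gamma$ and converge to $\bar\mu,\bar\nu$, and $(\bar X,\bar\mu,\bar\nu)$ is a second order KKT point of problem (1).*

(4) *The residuals satisfy (9). If $j_0=0$, the final penalty satisfies (10).*

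**Proof.** Let $\gamma$ be the image under (6) of the curve in Lemma 2. This gives the first assertion.

For the second, the first halves of the arcs $\Gamma_j$ have finite total length in $w$, by Lemmas 2 and 4. On the second half of stage $j\ge1$, choose $b\in\Lambda_{j+1}\cap Q$. In the cube $Q'$ the equations $H_a=0$ read
$$\pm(1-\sigma)\sin\frac{\pi e_i(w)}{\ell_j}\pm\sigma\sin\frac{\pi(w_i-b_i)}{\ell_{j+1}}=0,\qquad i=1,\dots,p .$$
All arguments of the sine lie in $[-5\pi,5\pi]$. These systems in $(s,w)$ therefore belong to one definable family, with parameters $w^j,v^j,b,\ell_j,\ell_{j+1},\theta_j$ and the signs. Stage $0$ adds one more definable system.

By Observation 3, each $w_i$ has variation at most $4N_0\ell_{j+1}$ on the second half of $\Gamma_j$, and $t$ has variation at most $N_0+1$ on all of $\Gamma_j$. The whole curve thus has finite length in $w$, and $t/(1+t)$ has total variation at most $\sum_j(N_0+1)/(1+j)^2$. By (6), $\lambda$ has finite variation as well. Along the curve $t\to\infty$ and $w\to\bar w=(\bar X,\bar u)$. Since $V(\bar w)=0$, also $\lambda\to1$.

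The third assertion follows from Lemma 5 and Observation 2. The fourth is part of Lemma 4. •

By (9), the curve reaches a point with $\|V\|\le\varepsilon$ within $j_0+1+C/(\eta\varepsilon^2)$ stages. By (10), if $j_0=0$ and $V(w^0)\ne0$, then $F(\bar X)<F(k^0)$ once $\eta$ is also small relative to $\|V(w^0)\|^2$.

With $\theta_j\equiv1$, the proof uses only compactness, independence of the active gradients, $C^3$ smoothness, and the fact that the functions are analytic or semialgebraic. It therefore proves the following as well.

**Corollary 1.** *Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ each be analytic, or $C^3$ and semialgebraic. Suppose that $\{x:g(x)\le0\}$ is compact and that the active gradients are linearly independent at each of its points. Form (5) with $f$ in place of $F$, $c_i=g_i+u_i^2$, $p=n+m$, and $\theta_j\equiv1$. For all sufficiently small $\eta$, every feasible start, and almost all $a$, the zero curve has finite arc length and converges to a second order KKT point of $\min\{f(x):g(x)\le0\}$.*

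## 4. An example with an unbounded multiplier

This section shows that a change of map cannot be avoided. Let $k=d=2$, $0<\epsilon_g\le1$, and $B\ge4$. Take the ten data points
$$y^i=\big(\cos(i\pi/6),\sin(i\pi/6)\big),\qquad0\le i\le11,\quad i\ne3,9 .$$
The left and right halves form a K-Means solution, with centroids $\pm((2+\sqrt3)/5,0)$. Place cannot-link constraints of weight $\omega$ on $(y^{11},y^0)$ and $(y^5,y^6)$, and of weight $\omega\omega'$ on $(y^1,y^2)$ and $(y^7,y^8)$. Write $F=\omega F_1$.

Use the coordinates $x^1=m+b$, $x^2=m-b$, where $b=re$ and $e=(\cos\phi,\sin\phi)$. Then $\Psi=B-2\|m\|^2-2r^2$ and $Z=\epsilon_g-4r^2$. Both $F_1$ and $\hat K$ have period $\pi$ in $\phi$.

**Lemma 6.** *There are $\omega',\alpha>0$, $m_0\in(0,1)$, and closed arcs $A,A'$ whose interiors cover $\mathbb R/\pi\mathbb Z$, such that for $\|m\|\le m_0$ and $\sqrt{\epsilon_g}/2\le r\le1$:*

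(1) *$m^T\nabla_m\hat K\ge0$ and $m^T\nabla_mF_1\ge0$;*

(2) *$\partial_rF_1\ge0$, and $\partial_r\hat K\ge7$ when $r=1$;*

(3) *$\partial_\phi F_1\le-\alpha$ for $\phi\in A$, and $\partial_\phi\hat K\le-\alpha$ for $\phi\in A'$.*

**Proof.** The penalty of a cannot-link pair $(y,y')$ is
$$\big(16\,b^T(y-m)\;b^T(y'-m)\big)_+^4 .$$
This is convex in $m$ and homogeneous of degree eight in $b$. By central symmetry, $F_1$ and $\hat K$ are even in $m$. This proves the statements about $F_1$ in the first two items.

Put $z=y-m$ and $S=\|z\|^2+r^2$. The point $y$ contributes $S-4r^2(e^Tz)^2/S$ to $\hat K$. The second derivative of this term with respect to $m$, along a unit vector $\xi$, is
$$2-\frac{8r^2}{S}\Big(e^T\xi-\frac{2(e^Tz)(\xi^Tz)}{S}\Big)^2+\frac{8r^2(e^Tz)^2}{S^2}.$$
At $m=0$, where $S=1+r^2$, this is at most $4$. The vertices of a regular twelve-gon have the same moments as the uniform distribution on the circle through order four. The average over all twelve vertices is therefore
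$$2-\frac{4r^4\big(2r^2(e^T\xi)^2-1\big)}{S^3}\ge2-\frac{4r^6}{S^3}\ge\frac32 .$$
Removing two vertices leaves $\xi^T\nabla_m^2\hat K\,\xi\ge18-8>0$. So $\hat K$ is convex in $m$ for small $m$, which completes the first item.

With $\Pi(s)=(\cos s+\sqrt3/2)_+^4$, the values at $m=0$ are
$$\hat K=10(1+r^2)-\frac{4r^2(5+\cos2\phi)}{1+r^2},\qquad F_1=2(8r^2)^4\big(\Pi(2\phi+\tfrac\pi6)+\omega'\,\Pi(2\phi-\tfrac\pi2)\big).$$
Hence $\partial_r\hat K\ge8$ at $r=1$, and $\partial_\phi\hat K<0$ on $(\pi/2,\pi)$.

On $[0,\pi/2]$, the derivative of the first term of $F_1$ is nonpositive, and it is negative for $\phi<\pi/3$. The derivative of the second term is negative for $\phi>\pi/4$. For small $\omega'$, therefore, $\partial_\phi F_1<0$ on all of $[0,\pi/2]$. Continuity and compactness give the remaining statements for small $m_0$. •

**Theorem 7.** *For these data and suitable weights $\omega,\omega'>0$, there is a $\lambda_2<1$ with the following property. For almost all $(k^0,h_0,h_1)$ with $k^0$ in a neighborhood of the K-Means solution, $h_0>0$, and $0<h_1<1$, the curve $\tilde\gamma$ of Theorem 1 stays in $\lambda<\lambda_2$. In particular, $\nu$ is unbounded on $\tilde\gamma$.*

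**Proof.** Let $k^0$ have coordinates $(m^0,b^0)$ with $\|m^0\|<m_0$ and $\sqrt{\epsilon_g}/2<\|b^0\|<1$. This open set is strictly feasible and contains the K-Means solution. For fixed $\lambda,\mu,\nu$, the first block of $\tilde\rho_a$ is the gradient in $X$ of
$$\mathcal W=(1-T)\big(\|m-m^0\|^2+\|b-b^0\|^2\big)+T\big((1-\lambda)\hat K+\lambda\tilde L\big).$$
Consider a zero with $0\le\lambda<1$, $\|m\|\le m_0$, and $r\le1$. It has $r>\sqrt{\epsilon_g}/2$, because $Z<0$.

If $\|m\|=m_0$, Lemma 6 gives $m^T\nabla_m\mathcal W>0$, which is impossible.

Suppose that $r=1$. For $0<s\le s'$,
$$\hat\Phi(s,s')=s(3s'^2-3ss'+2s^2)\ge ss'^2\ge s^2s' .$$
Thus $\nu Z^2\le(1-\lambda)h_1$, and so $\nu\le(1-\lambda)/9$. It follows that
$$\partial_r\mathcal W\ge2(1-T)(1-\|b^0\|)+T\big(7(1-\lambda)-8\nu\big)>0,$$
which is again impossible.

It remains to block the curve from above. Let $C$ bound $|\partial_\phi\hat K|$ and $|\partial_\phi F_1|$ on the region of Lemma 6. Since $\Psi$ and $Z$ do not depend on $\phi$,
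$$\frac{\partial_\phi\mathcal W}{T(1-\lambda)}\le\partial_\phi\hat K+\frac{\lambda\omega}{1-\lambda}\,\partial_\phi F_1+\frac{2(1-T)}{T(1-\lambda)} . \tag{13}$$
The last term tends to zero as $\lambda\to1$. Choose $\lambda_1\in(0,1)$ so that this term is less than $\alpha/2$ on $[\lambda_1,1)$. Then choose $\omega$, and after it $\lambda_2\in(\lambda_1,1)$, so that
$$\frac{\lambda_1\omega C}{1-\lambda_1}<\frac\alpha2,\qquad\frac{\lambda_2\omega\alpha}{1-\lambda_2}>C+\alpha .$$
Take a continuous function $\lambda^*:\mathbb R/\pi\mathbb Z\to[\lambda_1,\lambda_2]$ equal to $\lambda_1$ outside $A$ and to $\lambda_2$ outside $A'$.

At $\lambda=\lambda^*(\phi)$ the right side of (13) is negative. Outside $A$ it is less than $-\alpha+\alpha/2+\alpha/2$. Outside $A'$ it is less than $C-(C+\alpha)+\alpha/2$. On $A\cap A'$ it is less than $-\alpha+\alpha/2$.

Consequently $\tilde\gamma$ cannot leave the region $\|m\|<m_0$, $r<1$, $\lambda<\lambda^*(\phi)$ in which it starts. It does not accumulate at $\lambda=1$, so $\nu$ is unbounded by Theorem 1. •

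In this example the two constraint gradients can be active and dependent only if $B=\epsilon_g/2$. Every $B\ge4$ is thus regular, and Theorem 6 applies to the same data from the same starting points.

## 5. Conclusion

The bounded multiplier hypothesis of [1] is a real restriction on the map used there. For a regular bounding constant and a small step parameter, the map (5) dispenses with it and with the rank condition. Its zero curve converges almost surely, with finite length, to a second order KKT point of the same problem. No cone condition arises, because the proof controls only a thin tube around one curve. The many other zeros of the map play no role.

The result has three limitations. First, a second order KKT point need not be a local minimizer, and it need not satisfy every clustering constraint. Second, points of the curve before the limit are feasible only up to $O(\eta)$. Third, resolving the lattice of stage $j$ takes on the order of $j\log j$ bits, and the map has not been tested numerically. Whether comparable guarantees are possible with a slower growth of precision is left open.

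## References

[1] D.R. Easterling, L.T. Watson, N. Ramakrishnan, Probability-one homotopy methods for constrained clustering, J. Comput. Appl. Math. 343 (2018) 602–618.

[2] S. Basu, I. Davidson, K. Wagstaff (Eds.), Constrained Clustering: Advances in Algorithms, Theory, and Applications, Chapman & Hall/CRC, Boca Raton, FL, 2008.

[3] S.N. Chow, J. Mallet-Paret, J.A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, Math. Comp. 32 (1978) 887–899.

[4] L.T. Watson, Theory of globally convergent probability-one homotopies for nonlinear programming, SIAM J. Optim. 11 (2000) 761–780.

[5] G.C. Feng, Z.H. Lin, B. Yu, Existence of an interior pathway to a Karush–Kuhn–Tucker point of a nonconvex programming problem, Nonlinear Anal. 32 (1998) 761–768.

[6] B. Yu, G.C. Feng, S.L. Zhang, The aggregate constraint homotopy method for nonconvex nonlinear programming, Nonlinear Anal. 45 (2001) 839–847.

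[7] X. Zhao, S.G. Zhang, Y.T. Yang, Q.H. Liu, Homotopy method for a general multiobjective programming problem under generalized quasinormal cone condition, Abstr. Appl. Anal. 2012 (2012) 591612.

[8] O. Ogunleye, G. Yao, J. Zhang, M. Bui, A homotopy continuation framework for constrained multiobjective optimization, arXiv:2605.00003, 2026.

[9] J. Guddat, F. Guerra Vazquez, H.Th. Jongen, Parametric Optimization: Singularities, Pathfollowing and Jumps, Teubner and Wiley, 1990.

[10] A. Potschka, H.G. Bock, A sequential homotopy method for mathematical programming problems, Math. Program. 187 (2021) 459–486.

[11] B.C. Eaves, Homotopies for computation of fixed points, Math. Program. 3 (1972) 1–22.

[12] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[13] C.H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973) 525–532.

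[14] H. Yamashita, A differential equation approach to nonlinear programming, Math. Program. 18 (1980) 155–168.

[15] M. Benaïm, M.W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, J. Dynam. Differential Equations 8 (1996) 141–176.

[16] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[17] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[18] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[19] J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205–1223.

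[20] M. Shub, Global Stability of Dynamical Systems, Springer, New York, 1987.

[21] S. Basu, A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization, arXiv:2506.20565, 2025.
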